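# Relatively Compact Solutions of Monotone Evolution Equations with $C^2$ Quasi-Periodic Forcing: Singular Spectrum up to Three Frequencies, but Not Always for Four

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $A$ be a maximal monotone operator in a real Hilbert space. Let $u$ be a solution of $u'+Au\ni f$ with relatively compact range, where $f$ is quasi-periodic and given by a $C^2$ function on a torus. We prove that every power spectrum of $u$ is singular if $f$ has at most three basic frequencies. The number three is sharp: for almost every choice of four frequencies, a sum of four harmonics produces an absolutely continuous component for a suitable $A$ in $\ell^2$. For two frequencies, all such solutions have $N^{1-o(1)}$ almost periods in the mean below $N$ if and only if the frequency ratio has irrationality exponent at most $3$. For relatively compact orbits of the implicit midpoint rule with a nonresonant step, the sharp number of frequencies is two instead of three.

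**Keywords :** nonexpansive mapping; nonlinear evolution equation; quasi-periodic forcing; singular spectrum; implicit midpoint rule.

**2020 Mathematics Subject Classification :** 47J35; 47H09; 34G25; 37A30; 65J15.

## 1 Introduction

In 1965, Browder [1] obtained periodic solutions of monotone evolution equations as fixed points of the period map, which is nonexpansive. A basic equation of this kind is

$$u'(t)+Au(t)\ni f(t),\qquad t\ge0,\tag{1.1}$$

where $A$ is maximal monotone in a real Hilbert space $H$. Dafermos and Slemrod [2] showed that, for constant $f$, the flow is isometric on compact limit sets. In 1983, Haraux [3] proved that, for periodic $f$, every solution with relatively compact range is asymptotically almost periodic.

In 2015, Xu et al. [4] studied the viscosity implicit midpoint rule

$$x_{n+1}=\alpha_n\varphi(x_n)+(1-\alpha_n)T\Big(\frac{x_n+x_{n+1}}2\Big),\tag{1.2}$$

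where $T$ is nonexpansive and $\varphi$ is a contraction. Dhakal and Sintunavarat [5] considered a version for two mappings, with Browder's problem as their last application. That application requires all the data to have a common period.

Without a common period there is no period map, and much less is known. In 1977, Haraux asked whether relatively compact solutions of (1.1) are asymptotically almost periodic whenever $f$ is almost periodic [6, Problem 1.1]. This holds for linear operators, for subdifferentials, and when $\dim H\le2$ [6, 7]. See [8, 9] for related results under additional hypotheses, such as strong monotonicity. For an arbitrary $A$, we know of no earlier restriction on the spectrum of solutions, even when $f$ is a sum of two incommensurate harmonics.

Here we show that such restrictions exist and depend on the number of periods. Let

$$f(t)=F(t,t\nu),\qquad F\in C^2(\mathbb T^{1+r};H),\quad \mathbb T=\mathbb R/\mathbb Z,\tag{1.3}$$

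where the $1+r$ *basic frequencies* $1,\nu_1,\dots,\nu_r$ are rationally independent. For solutions with relatively compact range, Theorems 3.2 and 3.3 give the following.

**(a)** With at most three basic frequencies, every power spectrum is singular. No further condition on $A$ or on the frequencies is needed.

**(b)** With four or more, and for almost every $\nu$, an absolutely continuous component can occur.

**(c)** With two, every power spectrum is carried by a set of Hausdorff dimension at most $1/2$. If $\nu$ has irrationality exponent at most $3$, the dimension is $0$ and there are $N^{1-o(1)}$ mean almost periods below $N$. This count can fail for every $\nu$ of larger exponent.

The examples in (b) and (c) are infinite-dimensional. Those in (b) are in particular not asymptotically almost periodic. We do not claim that the spectrum in (c) is pure point.

The main new ingredient is a consequence of monotonicity: on average, a shift $h$ of the forcing phase remains unnoticed for a time much longer than $|h|^{-2}$. The passage from slow spreading to singular spectrum is an idea from quantum dynamics [10, 11], and our covering numbers resemble those of [12]. The examples use resonant phases, as in Furstenberg [13]. We make them compatible with monotonicity by adding small fast rotations, a device going back to Nash [14] and to Narasimhan and Ramanan [15].

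Section 2 contains definitions and lemmas, and Section 3 the main theorems. Section 4 treats variational inequalities and the viscosity implicit midpoint rule.

## 2 Preliminaries

We always take $\nu\in\mathbb R^r$, $r\ge1$, with $1,\nu_1,\dots,\nu_r$ rationally independent. For a real vector $h$, let $|h|$ be its maximum norm and $|h|_{\mathbb T}$ its distance to the integer lattice. The symbol $\lesssim$ means inequality up to a constant depending only on fixed data.

**Definition 2.1.** Let $\{y_n\}$ be a bounded sequence in a real Hilbert space.

(i) A *correlation* of $\{y_n\}$ is an even function $\gamma$ on $\mathbb Z$ such that, for some integers $N_j\to\infty$,
$$\gamma(n)=\lim_{j\to\infty}\frac1{N_j}\sum_{0\le l<N_j}\langle y_{l+n},y_l\rangle\qquad\forall n\ge0.$$

(ii) By Herglotz's theorem, $\gamma(n)=\int e^{2\pi in\lambda}d\sigma(\lambda)$ for a positive measure $\sigma$ on $\mathbb T$, called a *power spectrum*.

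(iii) Put $d(n)=(2\gamma(0)-2\gamma(n))^{1/2}$. An integer $n$ is a *mean $\varepsilon$-period* if $d(n)\le\varepsilon$. The *recurrence index* is
$$\chi(\sigma)=\inf_{\varepsilon>0}\liminf_{N\to\infty}\frac{\log\#\{0\le n\le N: d(n)\le\varepsilon\}}{\log N}.$$

For a bounded uniformly continuous function on $[0,\infty)$, we use integral means and real shifts in (i). Then $\sigma$ is a measure on $\mathbb R$, and (iii) is unchanged.

**Remark 2.2.** Correlations exist by a diagonal argument. The number $d(n)$ is the root mean square distance between the trajectory and its shift by $n$, and $d(n-l)$ is a pseudometric on $\mathbb Z$. An asymptotically almost periodic trajectory has an atomic spectrum and $\chi=1$. Singularity, absolute continuity and the Hausdorff dimension of a carrier can be read off from the image of $\sigma$ in $\mathbb T$.

The following argument is standard (compare [11]).

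**Lemma 2.3.** *A power spectrum $\sigma$ is carried by a set of Hausdorff dimension at most $1-\chi(\sigma)$.*

*Proof.* We may work on $\mathbb T$ and assume $\chi(\sigma)>0$. Let $1-\chi(\sigma)<\beta<1$. Suppose that a nonzero restriction $\sigma'$ of $\sigma$ satisfies $\sigma'(I)\lesssim|I|^\beta$ for all arcs $I$. Integrating the Fejér kernel against $\sigma'\otimes\sigma'$ gives $\sum_{0\le n\le N}|\widehat{\sigma'}(n)|^2\lesssim N^{1-\beta}$. But $d(n)^2\le\sigma'(\mathbb T)$ implies $\operatorname{Re}\widehat{\sigma'}(n)\ge\sigma'(\mathbb T)/2$. Hence $\chi(\sigma)\le1-\beta$, a contradiction.

Therefore $\limsup_{\rho\to0}\rho^{-\beta}\sigma([\lambda-\rho,\lambda+\rho])=\infty$ for $\sigma$-almost every $\lambda$. By Vitali's covering lemma, such points form a set of dimension at most $\beta$. Now let $\beta$ decrease to $1-\chi(\sigma)$. □

Solutions of (1.1) are understood as weak solutions in the sense of Brezis.

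**Lemma 2.4** ([16, Chapter III])**.** *For $x\in\overline{D(A)}$ and locally integrable $f$, equation (1.1) has a unique solution with $u(0)=x$. The mapping $(x,f)\mapsto u$ is continuous from $\overline{D(A)}\times L^1(0,1;H)$ to $C([0,1];H)$. Solutions $u,\tilde u$ with forcing terms $f,\tilde f$ satisfy*
$$\|u(1)-\tilde u(1)\|^2\le\|u(0)-\tilde u(0)\|^2+2\int_0^1\langle f-\tilde f,u-\tilde u\rangle\,dt.$$

For $r=1$, the *irrationality exponent* $\mu(\nu)$ is the supremum of all $\mu$ such that $|q\nu|_{\mathbb T}<q^{1-\mu}$ for infinitely many $q\in\mathbb N$. It equals $2$ for almost every $\nu$ and for all algebraic irrationals. If $q<q'$ are consecutive denominators of the continued fraction of $\nu$, then $|q\nu|_{\mathbb T}\le1/q'$. Moreover, every point of $\mathbb T$ is within $2/q$ of some $s\nu$ with $0\le s<q$. See [17] for these facts. Put
$$\chi_0(\nu)=\begin{cases}1,&\mu(\nu)\le3,\\[2pt] \dfrac12+\dfrac1{2(\mu(\nu)-2)},&3<\mu(\nu)\le\infty.\end{cases}$$

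The last lemma is a form of the classical transference principle [17].

**Lemma 2.5.** *Fix $a>0$. There is a constant $c_0\ge1$ with the following property. For $l\ge1$, let*
$$Z_l=\{h\in\mathbb T^r:\ |h-s\nu|_{\mathbb T}\le c_02^{-l}\text{ for some integer }s\text{ with }|s|\le c_02^{al}\}.$$
*Then there is a set $\mathcal R_l$ of $O(l)$ nonzero vectors $n\in\mathbb Z^r$, satisfying $|n|\le2^l$ and $|n\cdot\nu|_{\mathbb T}\le2^{-al}$, such that every $h\notin Z_l$ has $|n\cdot h|_{\mathbb T}\ge1/4$ for some $n\in\mathcal R_l$.*

*Proof.* The lattices
$$\Lambda=\{(2^{-l}n,\,2^{al}(n\cdot\nu+n_0))\},\qquad\Lambda^*=\{(2^l(p-s\nu),\,2^{-al}s)\},$$
where $n,p\in\mathbb Z^r$ and $n_0,s\in\mathbb Z$, are dual to each other. By Hermite's reduction, $\Lambda$ has a basis with $\prod\|e_i\|\lesssim\det\Lambda$. By Cramer's rule, the dual basis satisfies $\|e_i\|\|e_i^*\|\lesssim1$.

Let $\mathcal R_l$ consist of the vectors $n$ corresponding to those $2^je_i$, $j\ge0$, which have length at most $1$. They are nonzero, and there are $O(l)$ of them because $\|e_i\|\ge2^{-l}$.

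Suppose that $|n\cdot h|_{\mathbb T}<1/4$ for all $n\in\mathcal R_l$, and put $y=(2^lh,0)$. Since $|2t|_{\mathbb T}=2|t|_{\mathbb T}$ when $|t|_{\mathbb T}<1/4$, we get $|\langle e_i,y\rangle|_{\mathbb T}\le\|e_i\|$ for every $i$. Thus $y=\sum\langle e_i,y\rangle e_i^*$ is at bounded distance from $\Lambda^*$, which means that $h\in Z_l$. □

## 3 Main Results

We begin with a family of nonexpansive mappings which replaces the period map.

**Theorem 3.1.** *Let $C$ be a closed subset of $H$, let $E$ be a real Hilbert space, and let $G\in C^2(\mathbb T^r;E)$. Let $(\theta,x)\mapsto T_\theta x\in C$ and $(\theta,x)\mapsto Y(\theta,x)\in E$ be continuous on $\mathbb T^r\times C$ and satisfy*
$$\|T_\theta x-T_{\theta'}x'\|^2\le\|x-x'\|^2+2\langle G(\theta)-G(\theta'),Y(\theta,x)-Y(\theta',x')\rangle.\tag{3.1}$$
*Let $\{x_n\}\subseteq C$ be relatively compact, with $\|x_{n+1}-T_{n\nu}x_n\|\to0$. Let $\Psi$ be a continuous mapping of $\mathbb T^r\times C$ into a real Hilbert space, and let $\sigma$ be a power spectrum of $\{\Psi(n\nu,x_n)\}$.*

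*(i) If $r\le2$, then $\sigma$ is singular with respect to Lebesgue measure.*

*(ii) If $r=1$, then $\chi(\sigma)\ge\chi_0(\nu)$.*

*Proof.* The first four steps are valid for every $r$.

**Step (I): An invariant measure.** Put $S(\theta,x)=(\theta+\nu,T_\theta x)$. The set $X$ of limit points of $(n\nu,x_n)$ is compact, and $S(X)\subseteq X$. After passing to a subsequence of the $N_j$ defining $\sigma$, the empirical measures of $(n\nu,x_n)$ converge to an $S$-invariant probability measure $m$ on $X$. Each $T_\theta$ is nonexpansive, so the errors accumulated in any fixed number of steps tend to zero. Hence
$$\gamma(n)=\int\langle\Psi\circ S^n,\Psi\rangle\,dm.$$
From now on only points of $X$ are used, so we may assume that all spaces are separable.

By equidistribution, the first marginal of $m$ is Haar measure. Let $m_\theta$ be the conditional law of $x$ given $\theta$. Then $(T_\theta)_*m_\theta=m_{\theta+\nu}$ almost everywhere. For $\xi=(\theta,x)$, define
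$$c(\theta)=\int x\,dm_\theta,\qquad w(\xi)=x-c(\theta).$$

**Step (II): The use of monotonicity.** For $h\in\mathbb R^r$, let $m^h$ be the law of the pair $\xi=(\theta,x)$, $\xi'=(\theta+h,x')$, where $\theta$ is uniform and $(x,x')$ has conditional law $m_\theta\otimes m_{\theta+h}$. This measure is invariant under $S\times S$.

Let $D(\xi,\xi')\ge0$ be the right side of (3.1) minus its left side, and put $\bar Y(\theta)=\int Y(\theta,x)\,dm_\theta$. On integration the squared norms cancel, and a change of variable gives
$$\int D\,dm^h=2\int\langle2G(\theta)-G(\theta+h)-G(\theta-h),\bar Y(\theta)\rangle\,d\theta\lesssim|h|^2.$$

For fixed $\theta$, the function $D$ is the sum of $2\langle T_\theta x,T_{\theta+h}x'\rangle-2\langle x,x'\rangle$, a function of $x$, and a function of $x'$. Subtract its mean in $x$, and then subtract from the result its mean in $x'$. What remains is
$$2\langle w(S\xi),w(S\xi')\rangle-2\langle w(\xi),w(\xi')\rangle.$$
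Each subtraction at most doubles the $L^1$ norm. Since $D\ge0$, this expression has norm $O(|h|^2)$ in $L^1(m^h)$.

Put $\mathcal F=\bigoplus_{j\ge0}H^{\otimes j}$ and $W=\bigoplus_{j\ge0}w^{\otimes j}/\sqrt{j!}$. Then $W$ is bounded, and
$$k(\xi,\xi'):=\langle W(\xi),W(\xi')\rangle=\exp\langle w(\xi),w(\xi')\rangle.$$
The exponential is Lipschitz on bounded sets. Telescoping and invariance therefore give
$$\int|k(S^n\xi,S^n\xi')-k(\xi,\xi')|\,dm^h\lesssim n|h|^2\qquad\forall n\ge0.\tag{3.2}$$

**Step (III): Reduction to finite rank.** Let $\mathcal F_\theta$ be the closed span of the vectors $W(\theta,x)$ with $x\in\operatorname{supp}m_\theta$. Take $h=0$ in (3.2). By continuity in $(x,x')$, for almost every $\theta$ the integrand vanishes on $(\operatorname{supp}m_\theta)^2$. Also, $T_\theta$ maps $\operatorname{supp}m_\theta$ onto $\operatorname{supp}m_{\theta+\nu}$. Thus $W(\xi)\mapsto W(S^n\xi)$ extends to a linear isometry $I_n(\theta)$ of $\mathcal F_\theta$ onto $\mathcal F_{\theta+n\nu}$. It conjugates the positive operator
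$$\Sigma(\theta)=\int W\otimes W\,dm_\theta$$
to $\Sigma(\theta+n\nu)$.

Fix $\eta>0$, and let $P(\theta)$ be the spectral projection of $\Sigma(\theta)$ for $(\eta,\infty)$. Its rank is at most $d_0=\sup\|W\|^2/\eta$. The operators $R_n(\theta)=I_n(\theta)P(\theta)$ satisfy
$$R_n(\theta)^*R_n(\theta)=P(\theta),\quad R_n(\theta)R_n(\theta)^*=P(\theta+n\nu),\quad R_{n+s}(\theta)=R_n(\theta+s\nu)R_s(\theta).\tag{3.3}$$
Let $\Sigma^+(\theta)$ be the inverse of $\Sigma(\theta)$ on the range of $P(\theta)$, extended by zero. Then $\|\Sigma^+\|\le1/\eta$ and
$$R_n(\theta)y=\int\langle W,\Sigma^+(\theta)y\rangle\,W\circ S^n\,dm_\theta.\tag{3.4}$$
These operators are measurable functions of $\theta$ with values in the separable space of compact operators.

On $\mathcal S_\eta=\{a\in L^2(\mathbb T^r;\mathcal F):a=Pa\}$, define a unitary operator $V$ by
$$(V^na)(\theta)=R_n(\theta)^*a(\theta+n\nu).$$
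Put $\psi_a(\xi)=\langle W(\xi),a(\theta)\rangle$. The mapping $a\mapsto\psi_a$ is bounded into $L^2(m)$, and $\psi_a\circ S=\psi_{Va}$ for $a\in\mathcal S_\eta$.

As $a$ ranges over all bounded measurable $\mathcal F$-valued functions, the $\psi_a$ include all polynomials in the coordinates of $x$ with coefficients continuous in $\theta$. Moreover, $\|\psi_a-\psi_{Pa}\|^2\le\eta\|a\|_\infty^2$. By the Stone–Weierstrass theorem,
$$\{\psi_a:\ a\in\mathcal S_\eta\text{ bounded},\ \eta>0\}\quad\text{is dense in }L^2(m).\tag{3.5}$$

**Step (IV): Slow dependence on the phase.** Put
$$\Delta(n,h)=\int\|R_n(\theta+h)-R_n(\theta)\|\,d\theta.$$
We claim that, for fixed $\eta$ and **every** $K>0$,
$$\lim_{\delta\to0}\ \sup\{\Delta(n,h):|h|\le\delta,\ 0\le n\le K\delta^{-2}\}=0.\tag{3.6}$$

Write $R,P,P_+$ for $R_n(\theta),P(\theta),P(\theta+n\nu)$, and use primes for their values at $\theta+h$. By (3.4) and (3.2),
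$$\int\|R^*R'-PP'\|\,d\theta\le c_1n|h|^2,$$
where $c_1$ depends on $\eta$. The identity
$$R'-R=(P_+'-P_+)R'+R(R^*R'-PP')+R(P'-P)$$
now gives $\Delta(n,h)\le c_1n|h|^2+2\Delta(0,h)$. On the other hand, $\Delta(n,\cdot)$ is subadditive. Hence, for every $j\ge1$,
$$\Delta(n,h)\le j\Delta(n,h/j)\le\frac{c_1n|h|^2}{j}+2j\Delta(0,h/j).$$
Translation is continuous in $L^1$, so $\Delta(0,h)\to0$ as $h\to0$. The upper limit in (3.6) is therefore at most $c_1K/j$. As $j$ is arbitrary, (3.6) follows.

**Step (V): Proof of (i).** In this step we complexify the spaces. Suppose that $V$ has a nonzero absolutely continuous part. Then some $a\ne0$ in $\mathcal S_\eta$ has a spectral density bounded by $1$. Thus $\|\sum t_nV^na\|^2\le\sum|t_n|^2$ for finite sums, and by duality
$$\sum_n|\langle V^na,b\rangle|^2\le\|b\|^2\qquad\forall b\in\mathcal S_\eta.\tag{3.7}$$

Divide $\mathbb T^r$ into $L^r$ equal cubes $Q$, and let $\Pi$ denote averaging over these cubes. For an orthonormal basis $\{e_i\}$ of $\mathcal F$, put $b_{Q,i}=L^{r/2}1_QP(\cdot)e_i$. Then $\|\Pi b\|^2=\sum|\langle b,b_{Q,i}\rangle|^2$ for $b\in\mathcal S_\eta$, and $\sum\|b_{Q,i}\|^2\le d_0L^r$. By (3.7),
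$$\sum_n\|\Pi V^na\|^2\le d_0L^r.\tag{3.8}$$

For every $b\in L^2(\mathbb T^r;\mathcal F)$ we have
$$\|b-\Pi b\|^2\le2^r\sup_{|h|\le1/L}\|b(\cdot+h)-b\|^2.$$
For bounded $b\in\mathcal S_\eta$ we also have
$$\|(V^nb)(\cdot+h)-V^nb\|\le\|b\|_\infty\sqrt{2\Delta(n,h)}+\|b(\cdot+h)-b\|.$$
Fix $K$, approximate $a$ by bounded elements, and apply (3.6). As $L\to\infty$, we get $\|V^na-\Pi V^na\|\to0$ uniformly for $0\le n\le KL^2$. So (3.8) yields
$$\tfrac12KL^2\|a\|^2\le d_0L^r$$
for large $L$. Since $r\le2$ and $K$ is arbitrary, this is a contradiction.

Thus $V$ has singular spectrum. The spectral measure of $\psi_a$ is dominated by a multiple of that of $a$, so it is singular. Convergence in $L^2(m)$ implies convergence of spectral measures in total variation. By (3.5), every element of $L^2(m)$ has a singular spectral measure. Finally, $\sigma$ is the countable sum of these measures for the coordinates of $\Psi$. This proves (i).

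**Step (VI): A set of shifts with bounded covering number.** Let $r=1$. For large $N$, choose consecutive denominators $q\le\sqrt N<q'$ of $\nu$, and put
$$B_N=\{n\in\mathbb Z:\ 0\le n\le2N,\ |n\nu|_{\mathbb T}\le1/\sqrt{q'}\}.$$
Balls will refer to the pseudometric $d(n-l)$, which equals $\|\Psi\circ S^n-\Psi\circ S^l\|_{L^2(m)}$ for $n,l\ge0$. We claim that for each $\varepsilon>0$ there is $M$ such that, for all large $N$, the set $B_N$ is covered by $M$ balls of radius $\varepsilon$.

By (3.5), $\Psi$ is within $\varepsilon/4$ of a mapping with finitely many coordinates $\psi_a$, where the $a$ are bounded elements of one space $\mathcal S_\eta$. Put $g_{nl}(\theta)=\|R_n(\theta)-R_l(\theta)\|$ and $\bar g_{nl}=\int g_{nl}$. We have
$$\|V^na-V^la\|\le\|a\|_\infty\sqrt{2\bar g_{nl}}+\|a(\cdot+(n-l)\nu)-a\|.$$
Hence there is $\varepsilon'>0$ such that, for large $N$ and $n,l\in B_N$,
$$\bar g_{nl}\le4\varepsilon'\quad\Longrightarrow\quad d(n-l)\le\varepsilon.\tag{3.9}$$

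Write any $t\in\mathbb T$ as $s\nu+h$, with $0\le s<q'$ and $|h|\le2/q'\le2/\sqrt N$. By (3.3),
$$R_n(\theta+s\nu)=R_s(\theta+n\nu)R_n(\theta)R_s(\theta)^*.$$
Consequently,
$$\int\|R_n(\theta+t)-R_s(\theta)R_n(\theta)R_s(\theta)^*\|\,d\theta\le\Delta(n,h)+\Delta(s,n\nu).$$
By (3.6), both terms tend to zero as $N\to\infty$, uniformly in $t$ and $n\in B_N$. It follows that $\int(g_{nl}(\theta+t)-g_{nl}(\theta))_+\,d\theta\to0$ uniformly. Averaging in $t$ gives
$$\int(\bar g_{nl}-g_{nl}(\theta))_+\,d\theta\to0\quad\text{uniformly for }n,l\in B_N.\tag{3.10}$$

Choose $M$ so that, among any $M$ operators of norm at most $1$ on a Euclidean space of dimension at most $d_0$, two are within $\varepsilon'$. Take any $M$ elements of $B_N$. For large $N$, (3.10) and the continuity of $\Delta(0,\cdot)$ at $0$ provide a point $\theta$ at which
$$\bar g_{nl}\le g_{nl}(\theta)+\varepsilon',\qquad\|P(\theta+n\nu)-P(\theta)\|\le\varepsilon'$$
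for all the chosen $n,l$.

The operators $P(\theta)R_n(\theta)$ act on the range of $P(\theta)$, and each is within $\varepsilon'$ of $R_n(\theta)$. So two of the chosen integers satisfy $g_{nl}(\theta)\le3\varepsilon'$, and then $d(n-l)\le\varepsilon$ by (3.9). A maximal $\varepsilon$-separated subset of $B_N$ therefore has fewer than $M$ elements. This proves the claim.

**Step (VII): Proof of (ii).** Let $\mathcal N_\varepsilon(N)$ be the least number of balls of radius $\varepsilon$ covering $\{0,\dots,N\}$. Put $\rho=(2/q)\min\{1,N/q'\}$.

For $0\le n\le N$, there is $0\le s<q$ with $|(n+s)\nu|_{\mathbb T}\le\rho$. If $N\ge q'$, this follows from the density of the points $s\nu$. If $N<q'$, choose $s$ so that $q$ divides $n+s$.

Divide $[-\rho,\rho]$ into at most $1+2\rho\sqrt{q'}$ arcs of length at most $1/\sqrt{q'}$. The integers $n'\in[0,2N]$ with $n'\nu$ in a given arc belong to $n_0+B_N$, where $n_0$ is the least of them. The pseudometric is translation invariant, so Step (VI) gives
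$$\mathcal N_{2\varepsilon}(N)\le M\,\mathcal N_\varepsilon(q)\Big(1+\frac4q\min\Big\{\sqrt{q'},\frac N{\sqrt{q'}}\Big\}\Big).\tag{3.11}$$

Call $\beta\in[0,1]$ *admissible* if $\mathcal N_\varepsilon(N)=O(N^\beta)$ for each $\varepsilon$. Clearly $1$ is admissible, and then so is $1/2$, by (3.11).

Suppose that $\mu(\nu)<\infty$, and take $\kappa>\max\{2,\mu(\nu)-1\}$. Then $q'\lesssim q^\kappa$. Treating $q'\le N$ and $q'>N$ separately, we obtain
$$q^{\beta-1}\min\{\sqrt{q'},N/\sqrt{q'}\}\lesssim N^{1/2-(1-\beta)/\kappa}.$$
Thus, if $\beta$ is admissible, so is $\max\{\beta/2,\ 1/2-(1-\beta)/\kappa\}$. This mapping of $[0,1]$ is a contraction with fixed point $(\kappa-2)/(2\kappa-2)$. Iterating it and letting $\kappa$ decrease, we find that every $\beta\in(1-\chi_0(\nu),1]$ is admissible. For $\mu(\nu)=\infty$ this was already shown.

One of the covering balls contains at least $N/\mathcal N_\varepsilon(N)$ integers of $[0,N]$. Subtracting the least of them produces as many mean $2\varepsilon$-periods. Hence $\chi(\sigma)\ge\chi_0(\nu)$. □

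We now return to the evolution equation.

**Theorem 3.2.** *Let $A$ be maximal monotone, let $f$ be given by (1.3), and let $u$ be a solution of (1.1) with relatively compact range. Then $u$ is uniformly continuous, and every power spectrum $\sigma$ of $u$ has the following properties.*

*(i) If $r\le2$, then $\sigma$ is singular.*

*(ii) If $r=1$, then $\chi(\sigma)\ge\chi_0(\nu)$, and $\sigma$ is carried by a set of Hausdorff dimension at most $1-\chi_0(\nu)\le1/2$.*

*Proof.* Take $C=\overline{D(A)}$, $E=L^2(0,1;H)$ and $G(\theta)(t)=F(t,\theta+t\nu)$. Let $Y(\theta,x)$ be the solution on $[0,1]$ with forcing $G(\theta)$ and initial value $x$, and let $T_\theta x$ be its value at $1$. Lemma 2.4 gives continuity and (3.1).

For $x_n=u(n)$ we have $x_{n+1}=T_{n\nu}x_n$ and $Y(n\nu,x_n)=u(n+\cdot)$. These functions lie in a compact subset of $C([0,1];H)$, so $u$ is uniformly continuous. The image of $\sigma$ in $\mathbb T$ is a power spectrum of $\{Y(n\nu,x_n)\}$. Apply Theorem 3.1 with $\Psi=Y$, and then Lemma 2.3. □

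In particular, (i) holds for every sum of three periodic $C^2$ functions, whatever their periods. Indeed, it suffices to choose a basis of the group generated by their frequencies and to rescale time.

The next theorem shows that both thresholds are sharp. It uses the condition
$$|s\nu|_{\mathbb T}\gtrsim|s|^{-1/b}\quad\forall s\in\mathbb Z\setminus\{0\},\qquad\text{for some }b>2.\tag{3.12}$$
Dirichlet's theorem forces $b\le r$. For $r\ge3$, the Borel–Cantelli lemma gives (3.12) with $b=5/2$ for almost every $\nu$.

**Theorem 3.3.** *Regard $H=\ell^2(\mathbb C)\oplus\mathbb C^{1+r}$ as a real Hilbert space, and let*
$$f(t)=(0,z(t)),\qquad z(t)=(e^{2\pi it},e^{2\pi i\nu_1t},\dots,e^{2\pi i\nu_rt}).$$
*In each case below, there are a maximal monotone operator $A$ and a $C^1$ solution of (1.1) with relatively compact range, whose unique power spectrum $\sigma$ has the stated property.*

*(i) If (3.12) holds, $\sigma$ is the sum of finitely many atoms and a nonzero absolutely continuous measure.*

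*(ii) If $r=1$ and $2<\kappa<\mu(\nu)-1$, then $\chi(\sigma)\le1/2+1/\kappa<1$.*

*Proof.* We write $(\cdot\,|\,\cdot)$ for complex inner products. We use the Bessel function $\mathcal B(y)=\int_0^1e^{iy\sin2\pi\phi}d\phi$. It satisfies $|\mathcal B(y)|<1$ for $y\ne0$ and tends to zero at infinity.

**Step (I): Loops in $\mathbb C^2$.** For positive integers $k$ and $J_k$, define
$$p_k(\phi)=\frac{2-\cos2\pi\phi}{100k^2-\cos2\pi\phi},\qquad g_k(\phi)=\Big(\sqrt{1-p_k(\phi)}\,e^{iJ_k\sin2\pi\phi},\ \sqrt{p_k(\phi)}\,e^{200\pi ik^2J_k\phi}\Big).$$
Then $\|g_k\|=1$ and $\|g_k'\|\lesssim kJ_k$. The weight $p_k$ is chosen so that $(g_k'|g_k)=4\pi iJ_k$ is constant. Put
$$\Theta_k(\phi,s)=(g_k(\phi+s)|g_k(\phi)),\qquad\zeta(\phi,s)=\sin2\pi(\phi+s)-\sin2\pi\phi.$$
Since $p_k\le1/(33k^2)$,
$$|\Theta_k-e^{iJ_k\zeta}|\le\frac2{33k^2}.\tag{3.13}$$
We also have
$$|\partial_\phi\Theta_k(\phi,s)|\lesssim k^2J_k^2|s|_{\mathbb T}^2.\tag{3.14}$$

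To prove (3.14), note that $\partial_\phi\Theta_k$ and $\partial_s\partial_\phi\Theta_k$ vanish at $s=0$. The derivatives of order at most three of $\sqrt{1-p_k}$ and $\sqrt{p_k}$ are $O(1)$ and $O(1/k)$, respectively. Also $\partial_\phi\zeta=O(|s|)$, and the exponential in the second summand of $\Theta_k$ does not depend on $\phi$. Hence
$$|\partial_s^2\partial_\phi\Theta_k|\lesssim J_k^3|s|+k^2J_k^2,\qquad|\partial_\phi\Theta_k|\lesssim1+J_k|s|.$$
Taylor's formula and the first bound give (3.14) for $|s|\le1/J_k$. The second bound gives it for $1/J_k\le|s|\le1/2$.

**Step (II): The solution and the operator.** Let $n_k\in\mathbb Z^r\setminus\{0\}$ and $\omega_k\in\mathbb T$. Let $\delta_k\in[-1/2,1/2]$ be congruent to $n_k\cdot\nu$ modulo $1$. Assume that
$$\sum_kk^2J_k^2|n_k|^2|\delta_k|<\infty.\tag{3.15}$$
Identify $\ell^2(\mathbb C)$ with the completion of $\bigcup_k(\mathbb C^2)^{\otimes k}$, the inclusions being $y\mapsto y\otimes(1,0)$. Define
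$$v(t)=\bigotimes_{k\ge1}e^{-iJ_k\sin2\pi\omega_k}\,g_k(\delta_kt+\omega_k).$$

To see that this converges, remove the scalar $e^{iJ_k\zeta(\omega_k,\delta_kt)}$ from the $k$th factor. The product of these scalars converges locally uniformly, by (3.15). The remaining factors are unit vectors with first coordinates $\sqrt{1-p_k}$. Their tensor product converges uniformly on $\mathbb R$, because $\sum\max p_k<\infty$. Its partial products have finite-dimensional bounded ranges, so $v$ has relatively compact range. Since $\sum|\delta_k|\sup\|g_k'\|<\infty$, we may differentiate term by term, and $v$ is $C^1$.

We have $(v(t+\tau)|v(t))=\prod_k\Theta_k(\delta_kt+\omega_k,\delta_k\tau)$, with $|\Theta_k|\le1$. Also $|\delta_k\tau|_{\mathbb T}\lesssim|n_k|\,|(\tau,\tau\nu)|_{\mathbb T}$. By (3.14) and (3.15),
$$\Big|\frac d{dt}(v(t+\tau)|v(t))\Big|\lesssim|(\tau,\tau\nu)|_{\mathbb T}^2.\tag{3.16}$$

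Put $u=(\varepsilon_0v,z)$ and $y=f-u'$. Then
$$\langle y(t+\tau)-y(t),u(t+\tau)-u(t)\rangle=\|z(\tau)-z(0)\|^2+\varepsilon_0^2\frac d{dt}\operatorname{Re}(v(t+\tau)|v(t)).$$
The first term is at least $16|(\tau,\tau\nu)|_{\mathbb T}^2$. By (3.16), the set $\{(u(t),y(t)):t\in\mathbb R\}$ is monotone for small $\varepsilon_0>0$. Let $A$ be a maximal monotone extension of it. Then $u$ solves (1.1).

For fixed $\tau$, the product of the $\Theta_k(\cdot,\delta_k\tau)$ converges uniformly in the first arguments. By equidistribution, the mean of $(v(\cdot+\tau)|v)$ over $t+\mathbb N$ is
$$\Gamma_t(\tau)=\int_{\mathbb T^r}\prod_k\Theta_k(n_k\cdot\theta+\delta_kt+\omega_k,\delta_k\tau)\,d\theta.$$
Therefore $u$ has the unique correlation
$$\gamma(\tau)=\varepsilon_0^2\operatorname{Re}\int_0^1\Gamma_t(\tau)\,dt+\langle z(\tau),z(0)\rangle.\tag{3.17}$$

**Step (III): The parameters for (i).** Fix $2<a<b$, and take $\mathcal R_l,Z_l$ from Lemma 2.5. Form $\{n_k\}$ by listing, for $l=1,2,\dots$, every nonzero vector of $\mathcal R_l\cup(\mathcal R_l+\mathcal R_l)$ exactly $l^2$ times. Put $J_k=1$. Level $l$ contributes $O(l^{14}2^{(2-a)l})$ to (3.15), so that series converges.

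Choose the $\omega_k$ independently and uniformly. Then
$$\mathbb E|\Gamma_t(\tau)|^2=\int_{\mathbb T^r}\prod_k\Phi_k(n_k\cdot h,\delta_k\tau)\,dh,\tag{3.18}$$
where, by (3.13),
$$\Phi_k(x,s):=\int_0^1\Theta_k(\phi+x,s)\overline{\Theta_k(\phi,s)}\,d\phi=\mathcal B(4\sin\pi x\,\sin\pi s)+O(k^{-2}).$$

Let $\tau\in\mathbb Z$, and suppose that neither $h$ nor $\tau\nu$ belongs to $Z_l$. Choose $n,n'\in\mathcal R_l$ with $|n\cdot h|_{\mathbb T}\ge1/4$ and $|n'\cdot\tau\nu|_{\mathbb T}\ge1/4$. For one of the vectors $n,n',n+n'$, the products with both $h$ and $\tau\nu$ are at distance at least $1/8$ from $\mathbb Z$. This vector is listed $l^2$ times, and $|\Phi_k|\le1$ for all $k$. Hence, for a fixed $\varrho\in(0,1)$,
$$\prod_k|\Phi_k(n_k\cdot h,\delta_k\tau)|\lesssim\varrho^{\,l^2}.\tag{3.19}$$

**Step (IV): Proof of (i).** Let $\Omega_l$ consist of the pairs $(\tau,h)\in\mathbb Z\times\mathbb T^r$ such that each $Z_{l'}$, $l'\ge l$, contains at least one of $\tau\nu$ and $h$. These sets increase to $\mathbb Z\times\mathbb T^r$, because $\tau\nu\in Z_{l'}$ for all large $l'$. We claim that, for the product of counting measure and Haar measure,
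$$|\Omega_l|\lesssim2^{al}.\tag{3.20}$$
It suffices to treat large $l$, and we may discard the null set where $h\in\mathbb Z\nu$.

By (3.12), the integers $s$ with $|s\nu|_{\mathbb T}\le\delta$ are spaced $\gtrsim\delta^{-b}$ apart, and $0$ is one of them. Therefore
$$\#\{s:0<|s|\le N,\ |s\nu|_{\mathbb T}\le\delta\}\lesssim N\delta^b.\tag{3.21}$$
Call the integer $s$ in the definition of $Z_l$ a *witness*. Since $a<b$, (3.21) shows that witnesses of one point at two consecutive large levels coincide.

Given $(\tau,h)\in\Omega_l$, put $l_0=l$ and choose one of $\tau\nu,h$ lying in $Z_{l_0}$. Follow it up to the first level $l_1$ at which it is not in $Z_{l_1}$. The other point belongs to $Z_{l_1}$; follow it in the same way, and continue alternately. This produces runs $[l_i,l_{i+1})$, each with a single witness $s_i$.

Every run of $h$ is finite, since $h\notin\mathbb Z\nu$. So the process ends with an infinite run $[l_j,\infty)$ of $\tau\nu$, and $s_j=\tau$. The pairs with $j=0$ have measure $O(2^{al})$.

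Fix $j\ge1$ and $l_1<\dots<l_j$. There are $O(2^{al_0})$ choices of $s_0$ and $O(2^{al_1})$ choices of $s_1$. For $i\ge2$ we have $s_i\ne s_{i-2}$, since otherwise the point followed in these two runs would belong to $Z_{l_{i-1}}$. Moreover,
$$|s_i-s_{i-2}|\lesssim2^{al_i},\qquad|(s_i-s_{i-2})\nu|_{\mathbb T}\lesssim2^{-l_{i-1}}.$$
By (3.21), there are $O(2^{al_i-bl_{i-1}})$ choices of $s_i$ once $s_{i-2}$ is known. Finally, $h$ lies within $O(2^{-l_j})$ of $s_{j-1}\nu$. As $b\le r$, this confines $h$ to a set of measure $O(2^{-bl_j})$.

Multiplying these bounds and summing over all finite sets $\{l_1,\dots,l_j\}$, we get, for a constant $c_2$,
$$|\Omega_l|\lesssim2^{al}\prod_{l'\ge1}\big(1+c_22^{-(b-a)l'}\big).$$
This proves (3.20).

Estimate (3.19) holds on $\Omega_{l+1}\setminus\Omega_l$. Thus (3.18) and (3.20) give, uniformly in $t$,
$$\sum_{\tau\in\mathbb Z}\mathbb E|\Gamma_t(\tau)|^2\lesssim1+\sum_l2^{al}\varrho^{\,l^2}<\infty.$$
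We may therefore fix the $\omega_k$ so that
$$\sum_{\tau\in\mathbb Z}\Big(|\Gamma_0(\tau)|^2+\int_0^1|\Gamma_t(\tau)|^2dt\Big)<\infty.\tag{3.22}$$
The power spectrum of $v$ has mass $1$, and its image in $\mathbb T$ has square summable Fourier coefficients. Hence it is absolutely continuous. Now (3.17) proves (i).

**Step (V): Proof of (ii).** Choose $\kappa<\kappa'<\mu(\nu)-1$ and positive integers $n_k$ with $N_k:=1/|\delta_k|\ge n_k^{\kappa'}$. Put $\omega_k=0$ and $J_k=\lceil N_k^{1/2-1/\kappa}\rceil$. The $k$th term of (3.15) is $O(k^2N_k^{2/\kappa'-2/\kappa})$. Taking the $n_k$ sufficiently sparse, we obtain (3.15) together with
$$\frac1{n_k}\sum_{j<k}J_jn_j\to0,\qquad N_k\sum_{j>k}\frac{J_j}{N_j}\to0.$$

Let $0\le\tau\le N_k/2$. By (3.13), replacing every $\Theta_j$ by $e^{iJ_j\zeta}$ changes $\Gamma_t(\tau)$ by at most $1/10$. After this replacement, the factors with $j>k$ have product $1+o(1)$. The product of those with $j<k$ varies by $o(1)$ on each $\theta$-interval of length $1/n_k$. The $k$th factor has mean $\mathcal B(2J_k\sin\pi\delta_k\tau)$ on such an interval. Hence, uniformly in $t$ and $\tau$,
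$$|\Gamma_t(\tau)|\le|\mathcal B(2J_k\sin\pi\delta_k\tau)|+\tfrac1{10}+o(1).$$

For a suitable constant $c_3$ and large $k$, the right side is at most $1/2$ whenever $\tau\ge c_3N_k/J_k$. Then $d(\tau)\ge\varepsilon_0$, by (3.17). So there are only $O(N_k^{1/2+1/\kappa})$ mean $\varepsilon_0/2$-periods below $N_k/2$, and (ii) follows. □

The construction uses a new tensor factor for each resonance, which leaves the following problem.

**Open Question:** Let $\dim H<\infty$ and let $f$ be a trigonometric polynomial. Can a power spectrum of a bounded solution of (1.1) have a nonzero absolutely continuous part?

## 4 Applications

We give two applications. In the first, relative compactness is automatic. The second shows that discretization lowers the threshold by one.

### 4.1 Variational Inequality Problems

Let $C$ be a nonempty compact convex subset of a Euclidean space $H$, and let $B:C\to H$ be continuous and monotone. Consider locally absolutely continuous functions $u:[0,\infty)\to C$ such that, for almost every $t$,
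$$\langle u'(t)+Bu(t)-f(t),y-u(t)\rangle\ge0\qquad\forall y\in C.\tag{4.1}$$
This is (1.1) for the sum of $B$ and the normal cone of $C$, which is maximal monotone [18]. Theorem 3.2 gives the following.

**Theorem 4.1.** *If $f$ is a sum of three periodic $C^2$ functions, every power spectrum of every solution of (4.1) is singular. If $f$ is a sum of two such functions, and the ratio of their periods is irrational with exponent at most $3$, every such spectrum is carried by a set of Hausdorff dimension zero.*

### 4.2 The Viscosity Implicit Midpoint Rule

Take the step as the unit of time. Let $f(t)=F(t\nu)$ with $F\in C^2(\mathbb T^r;H)$, so that $f$ now has $r$ basic frequencies. The independence of $1,\nu_1,\dots,\nu_r$ says that the step is nonresonant. For maximal monotone $A$, consider
$$x_{n+1}-x_n+A\Big(\frac{x_n+x_{n+1}}2\Big)\ni f\big(n+\tfrac12\big)+e_n,\qquad e_n\to0.\tag{4.2}$$

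This includes bounded orbits of (1.2), with $\alpha_n\to0$, when the term $\frac12f(n+\frac12)$ is added to its right side. In that case $A=2(I-T)$, for $T$ defined on $H$, and $e_n=2\alpha_n\big(\varphi(x_n)-T(\frac{x_n+x_{n+1}}2)\big)$.

**Theorem 4.2.** *(i) If $r\le2$, every power spectrum of every relatively compact sequence satisfying (4.2) is singular.*

*(ii) For almost every $\nu\in(0,1/2)^3$, there are a maximal monotone operator in $\ell^2$ and a sum $f$ of three harmonics with frequencies $\nu_j$ such that (4.2), with $e_n=0$, has a relatively compact solution whose power spectrum has a nonzero absolutely continuous part.*

*Proof.* (i) Put
$$G(\theta)=F(\theta+\nu/2),\qquad Y(\theta,x)=(I+\tfrac12A)^{-1}\big(x+\tfrac12G(\theta)\big),\qquad T_\theta x=2Y(\theta,x)-x.$$
Then $Y(\theta,x)$ is the midpoint of $x$ and $T_\theta x$, and $G(\theta)+x-T_\theta x\in AY(\theta,x)$. Monotonicity of $A$ gives (3.1). Since the resolvent is nonexpansive, $\|x_{n+1}-T_{n\nu}x_n\|\le\|e_n\|$. Apply Theorem 3.1 with $\Psi(\theta,x)=x$.

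(ii) Assume (3.12), and take the curve $v$ from the proof of Theorem 3.3(i). Put
$$\tilde z(t)=(e^{2\pi i\nu_jt})_{j=1}^3,\qquad f=(0,\tilde z),\qquad x_n=(\varepsilon_0v(n),\tilde z(n)).$$
Consider the pairs $\big(\frac{x_n+x_{n+1}}2,\ f(n+\frac12)+x_n-x_{n+1}\big)$. For the indices $n+\tau$ and $n$, the inner product of the differences of their two components is
$$\sum_{j=1}^3\cos(\pi\nu_j)\,|e^{2\pi i\nu_j\tau}-1|^2+\varepsilon_0^2\Big[\operatorname{Re}(v(t+\tau)|v(t))\Big]_{t=n}^{t=n+1}.$$
As $\tau$ is an integer, (3.16) bounds the bracket by $O(|\tau\nu|_{\mathbb T}^2)$. So the pairs form a monotone set for small $\varepsilon_0>0$, and we let $A$ be a maximal monotone extension. The sequence $\{v(n)\}$ has correlation $\operatorname{Re}\Gamma_0$. By (3.22), its power spectrum is absolutely continuous, and it has mass $1$. □

With three frequencies, the midpoint rule can thus create an absolutely continuous component. By Theorem 3.2, no relatively compact solution of the differential equation itself has one.
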